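# Degenerate Saddles in Stochastic Gradient Descent: Step-Size Threshold, Incoming Directions, and Noise-Induced Traps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether Stochastic Gradient Descent (SGD) can converge to a saddle with no negative curvature depends on the exponent $\gamma$ of its step sizes $\eta_n\propto n^{-\gamma}$. This dependence is known in dimension one. We determine it in every dimension, for generic degenerate saddles of every order $k\ge3$, in terms of the leading homogeneous term $H$ of the loss along the kernel of the Hessian. For $\gamma\le\frac{k}{2k-2}$, the saddle is almost surely avoided. For $\frac{k}{2k-2}<\gamma<1$, it is a trap if and only if $H$ has a positive local minimum on the unit sphere, and we give the exact rate and direction of approach. A nondegeneracy condition on $H$ is necessary: we exhibit a polynomial saddle which gradient flow avoids from almost every starting point, but which traps SGD with isotropic noise for every $\gamma\in(\frac12,\frac23)$.

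## 1 Introduction

SGD is expected to find local minima of non-convex losses because its noise should push it away from the other critical points. For strict saddles, where the Hessian has a negative eigenvalue, this is a classical theorem (Pemantle, 1990; Brandière & Duflo, 1996), valid for all the usual Robbins–Monro step sizes.

When the Hessian is positive semidefinite, descent is only possible through higher-order terms, and the expectation can fail. In dimension one, Pemantle (1991) showed that a point which attracts from one side and repels from the other can be the limit of a stochastic approximation. Karatapanis (2021) located the transition: if the drift behaves like $|x|^{k-1}$, the point is avoided when $\gamma$ is below

$$\gamma_k=\frac{k}{2k-2}$$

and is reached with positive probability when $\gamma$ is above it. On the line, one can thus escape any such saddle by taking $\gamma$ close to $\frac12$.

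To our knowledge, the corresponding question in higher dimension is open: *which degenerate saddles can trap SGD, and for which step sizes?* The iterates can now turn around the saddle, and the flat directions interact with directions of positive curvature, which fluctuate on a faster time scale.

### 1.1 Contributions

We associate with a degenerate critical point a homogeneous polynomial $H$ of degree $k$ on the kernel of its Hessian. We call the point *regular* if $\nabla H$ vanishes only at the origin. For bounded martingale noise which excites the kernel, we show the following.

- When $\gamma\le\gamma_k$, including the endpoint, every regular saddle is avoided (Theorem 1).
- When $\gamma>\gamma_k$, a strict positive local minimum of $H$ on the sphere makes the point a trap (Theorem 2).
- When $\gamma>\gamma_k$, a run which converges to a regular point does so at an explicit rate, along a direction that satisfies the second-order conditions for such a minimum (Theorem 3).

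For generic $H$, these results give a necessary and sufficient condition for trapping (Corollary 4).

Theorem 5 shows that regularity cannot be dropped, and that the one-dimensional remedy fails in general. It gives an isolated polynomial saddle in dimension five which is a trap for every $\gamma\in(\frac12,1)$ except possibly $\frac23$.

### 1.2 Related Works

The avoidance of strict saddles has been extended to more general noise, step sizes and objectives (Benaïm, 1999; Mertikopoulos et al., 2020; Muşat & Boumal, 2026; Qiu et al., 2026). These results rely on a linearly unstable direction. For degenerate saddles, Anandkumar & Ge (2016) use third derivatives, and the preprint arXiv:2612.31290 studies exit times at a constant step size. The closest result to ours is that of Karatapanis (2021), to whom the exponent $\gamma_k$ is due in dimension one.

For deterministic gradient flows, the restriction of the leading homogeneous term to the sphere is a standard tool (see Kurdyka et al., 2000). Jacot et al. (2021) use it to describe the escape directions and invariant escape cones at the origin of a deep linear network. We adopt their notion of escape direction, and Theorem 2 is a stochastic cone argument for the opposite, incoming directions. Achour et al. (2025) use a related blow-up to show that gradient flow avoids some non-strict saddles.

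Our proofs also use Hopf's barrier function, the comparison of two trajectories near a saddle (Jin et al., 2017), and the Łojasiewicz method for perturbed gradient recursions (Tadić, 2015).

Theorem 5 rests on the drift of noisy dynamics towards flat regions (Blanc et al., 2020; Li et al., 2022). It is known that noise which vanishes at a saddle can make it attractive (Ziyin et al., 2022; Chen et al., 2023). In our example, the noise has constant isotropic covariance.

## 2 Degenerate Critical Points

### 2.1 Setup

Let $f:\mathbb R^d\to\mathbb R$ be smooth, with a critical point at $0$ and $f(0)=0$. We study

$$\theta_{n+1}=\theta_n-\eta_n\big(\nabla f(\theta_n)+\xi_{n+1}\big),\qquad \eta_n=\eta_1n^{-\gamma},\qquad \eta_1>0,\quad 0<\gamma<1,$$

started at any time $n_0\ge1$ from any initial law. We write $\mathbb E_n$ and $\mathbb P_n$ for conditioning on the iterates up to time $n$.

**Assumption.** There are a neighborhood $\mathcal U$ of $0$ and constants $M,\sigma>0$ such that, whenever $\theta_n\in\mathcal U$,

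$$|\xi_{n+1}|\le M,\qquad \mathbb E_n\xi_{n+1}=0,\qquad \mathbb E_n\langle\xi_{n+1},u\rangle^2\ge\sigma^2|u|^2\quad\text{for all }u\in\ker\nabla^2f(0).$$

The noise may be discrete and may depend on the past.

The point $0$ is **avoided** if $\mathbb P(\theta_n\to0)=0$ for every such process. It is a **trap** if, for every $\varepsilon>0$ and every large $N$, there is a nonempty open set $O_N$ such that every such process with $n_0\le N$ satisfies

$$\mathbb P_N(\theta_n\to0)\ge1-\varepsilon\quad\text{on }\{\theta_N\in O_N\}.$$

In that case, a run started at a large time $N$ from a Gaussian initialization converges to $0$ with positive probability.

### 2.2 Leading Form and Directions

We assume that $\nabla^2f(0)$ is positive semidefinite, with a kernel of dimension $m\ge1$. In orthogonal coordinates $\theta=(w,v)\in\mathbb R^m\times\mathbb R^{d-m}$, it equals $\mathrm{diag}(0,A)$ with $A\succ0$. The case $m=d$ is allowed.

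The reduced loss $g(w)=\min_vf(w,v)$, where the minimum is taken near $0$, is smooth. The critical point has **order** $k\ge3$ and **leading form** $H$ if

$$g(w)=H(w)+O(|w|^{k+1})$$

for a nonzero homogeneous polynomial $H$ of degree $k$. All our statements concern such a point.

The point is **regular** if $\nabla H(w)\ne0$ for $w\ne0$, and it is a **saddle** if it is not a local minimum. At a regular saddle, $H$ takes negative values. Otherwise its zeros would be critical points, so $H$ would be positive away from $0$ and the point would be a local minimum.

An isolated critical point of an analytic loss with $m=1$ is always regular. So is the origin for the tensor decomposition loss $\|\mathsf T-\sum_i\theta_i^{\otimes k}\|^2$, when the symmetric tensor $\mathsf T$ is generic.

Let $h$ be the restriction of $H$ to the unit sphere $\mathbb S\subset\mathbb R^m$. A critical point $\rho$ of $h$ satisfies $\nabla H(\rho)=kh(\rho)\rho$. It is an *escape direction* if $h(\rho)<0$ and an **incoming direction** if $h(\rho)>0$.

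We say that $H$ has an **attracting cone** if there is a nonempty open set $U\subset\mathbb S$ with

$$0<\min_{\overline U}h<\min_{\partial U}h,$$

where $\min\emptyset=+\infty$. Any strict local minimum of $h$ with a positive value gives one. For $m=1$, both points of $\mathbb S$ count as nondegenerate local minima.

## 3 Noise-Dominated Regime: $\gamma\le\gamma_k$

**Theorem 1.** *If $0<\gamma\le\gamma_k$, every regular saddle of order $k$ is avoided.*

The first thresholds are $\gamma_3=\frac34$, $\gamma_4=\frac23$ and $\gamma_5=\frac58$. They do not depend on the dimension, on the positive part of the Hessian, or on the noise level. At $\gamma=\gamma_k$, the result holds however small $\eta_1$ is.

The threshold comes from comparing two lengths. Put

$$t_n=\sum_{j=1}^{n-1}\eta_j,\qquad \ell_n=t_n^{-1/(k-2)}.$$

Along an incoming direction, gradient flow is at distance of order $\ell_n$ from the saddle at time $t_n$. For $\gamma>\frac12$, the noise still to come after step $n$ has size $\sqrt n\,\eta_n$. The two lengths are comparable exactly when $\gamma=\gamma_k$.

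## 4 Drift-Dominated Regime: $\gamma>\gamma_k$

### 4.1 Traps

**Theorem 2.** *If $\gamma_k<\gamma<1$ and $H$ has an attracting cone, then $0$ is a trap. The set $O_N$ can be chosen independently of $N$.*

This result uses neither regularity nor the lower bound on the noise.

### 4.2 Description of the Convergent Runs

**Theorem 3.** *Let $\gamma_k<\gamma<1$ and let $0$ be a regular critical point of order $k$. Almost surely on $\{\theta_n\to0\}$, there is an incoming direction $\rho$, at which the spherical Hessian of $h$ is positive semidefinite, such that*

$$\big(k(k-2)h(\rho)\,t_n\big)^{\frac1{k-2}}\;\theta_n\longrightarrow(\rho,0).$$

*In particular, the point is avoided if there is no such direction.*

The noise is now too weak to affect the rate, but it still removes the unstable directions of approach. The theorem also applies to degenerate local minima.

### 4.3 Sketch of Proof

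A change of coordinates reduces SGD to a recursion for a variable $x_n\in\mathbb R^m$ with drift close to $-\nabla H$.

For $\gamma\le\gamma_k$, the rescaled variable $x_n/\eta_n^{1/k}$ behaves like a nondegenerate diffusion run for an infinite time. It eventually enters a region where $H$ is very negative, from which it has a fixed chance of never returning.

For $\gamma>\gamma_k$, the variable $y_n=x_n/\ell_n$ follows a perturbed gradient descent on

$$\Phi(y)=H(y)-\frac{|y|^2}{2(k-2)}.$$

The nonzero critical points of $\Phi$ correspond to the incoming directions, and its wells are the traps. The higher-order terms of $f$ can be much larger than the noise. To exclude the unstable critical points of $\Phi$, we therefore compare two independent continuations of one run. In their difference, these terms only perturb the linearized dynamics.

## 5 Characterization of the Traps

### 5.1 Generic Saddles

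Call $H$ **generic** if $h$ is a Morse function and $0$ is not one of its critical values. By parametric transversality, these forms make up an open set of full measure. For $m=1$, every nonzero form is generic.

A generic form is regular, and a critical point of $h$ with positive semidefinite Hessian is then a strict local minimum. Theorems 1–3 therefore give:

**Corollary 4.** *Let $0<\gamma<1$. A saddle of order $k$ with a generic leading form is a trap if $\gamma>\gamma_k$ and $h$ has a local minimum with a positive value. In all other cases, it is avoided.*

For example, $w_1^3-3w_1w_2^2$ is avoided for every $\gamma$. By Theorems 1 and 2, $w_1^4+4w_1^2w_2^2-w_2^4$ is a trap exactly when $\gamma>\frac23$.

### 5.2 Traps Created by the Noise

Without regularity, slowly decaying steps can create a trap. For $\theta=(\theta',\theta'')\in\mathbb R\times\mathbb R^4$ and $0<b\le1$, let

$$f_b(\theta)=\tfrac12\,\theta'^{\,2}|\theta''|^2+\tfrac b4|\theta''|^4-\tfrac18\,\theta'^{\,8}.$$

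The origin is its only critical point, and it is a saddle of order $4$.

**Theorem 5.** *Consider noise which satisfies the Assumption and has conditional covariance $\sigma^2I$ on $\mathcal U$.*

1. *For $0<b\le1$ and $\frac12<\gamma<\frac23$, the origin is a trap.*
2. *For $b=1$, gradient flow does not converge to the origin from any point with $\theta'\ne0$.*
3. *For $b<1$, the origin is also a trap when $\frac23<\gamma<1$.*

## 6 Conclusion

Two things decide whether SGD can converge to a generic degenerate saddle: the position of $\gamma$ relative to $\gamma_k$, and the signs of the local minima of the leading form on the sphere. Below the threshold, the noise clears every regular saddle. Above it, the noise only selects among the directions of approach.

We have not treated unbounded noise, the exponent $\gamma=1$, or non-isolated saddles such as the origin of a deep network. Theorem 5 shows that a theory of irregular saddles must also account for the attraction which the noise exerts towards flat regions.

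# Appendix

The Appendix has four parts:

- Section A reduces SGD to the flat directions.
- Section B gives estimates near regular points and proves Theorem 1.
- Section C proves Theorems 2 and 3.
- Section D proves Theorem 5.

Unless stated otherwise, the positive constants $c,C$ and the meaning of "$n$ large" depend only on $f$, the step sizes, the constants of the Assumption, and parameters already fixed. We use two standard facts.

**(M)** Let $Z_n\ge0$ be adapted and let $T\ge N$ be a stopping time. Suppose that $\mathbb E_nZ_{n+1}\le Z_n+\epsilon_n$ for $N\le n<T$, where $\epsilon_n\ge0$ is deterministic and summable. Then $Z_{n\wedge T}$ converges almost surely, and

$$\mathbb P_N\Big(\sup_{N\le n\le T}Z_n\ge1\Big)\le Z_N+\sum_{n\ge N}\epsilon_n.$$

Indeed, $Z_{n\wedge T}+\sum_{j\ge n}\epsilon_j$ is a nonnegative supermartingale.

**(L)** Lévy's zero–one law: for an event $G$ determined by the iterates, $\mathbb P_n(G)\to1$ almost surely on $G$.

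## A Reduction to the Flat Directions

**Lemma 6.** *There are local $C^2$ coordinates $(x,z)=(w,v)+O(|\theta|^2)$ and a $C^k$ map $F$ such that*

$$F(x)=\nabla H(x)+O(|x|^k),\qquad DF(x)=\nabla^2H(x)+O(|x|^{k-1}),$$

$$Dx(\theta)\nabla f(\theta)=F(x)+O(|z|^2+|z||x|^{k-1}),\qquad Dz(\theta)\nabla f(\theta)=Az+O(|\theta||z|).$$

*Proof.* If $m=d$, take $x=\theta$ and $F=\nabla f$. Otherwise, the center manifold theorem (Carr, 1981) gives a $C^k$ map $\varphi$, with $\varphi(0)=0$ and $D\varphi(0)=0$, whose graph is locally invariant under gradient flow. Set $F(w)=\nabla_wf(w,\varphi(w))$. Invariance means that

$$\nabla_vf(w,\varphi(w))=D\varphi(w)F(w).$$

Let $\psi(w)$ be the minimizer which defines $g$, so that $\nabla g(w)=\nabla_wf(w,\psi(w))$. Strong convexity in $v$ gives

$$|F(w)-\nabla g(w)|\le C|\varphi(w)-\psi(w)|\le C|\nabla_vf(w,\varphi(w))|\le C|w||F(w)|.$$

Hence $F=\nabla H+O(|w|^k)$. The estimate on $DF$ follows from Taylor's formula, since $F$ is $C^k$.

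Put $z=v-\varphi(w)$. Expanding in $z$ and using invariance,

$$\nabla_wf=F(w)+E(w)z+O(|z|^2),\qquad Dz\,\nabla f=A(w)z+O(|z|^2),$$

for $C^2$ matrix functions with $E(0)=0$ and $A(0)=A$. Define $x=w-E(w)A(w)^{-1}z$. The terms $E(w)z$ cancel, and

$$Dx\,\nabla f=F(w)+O(|z|^2+|z||F(w)|).$$

Finally, $|x-w|\le C|w||z|$. Thus $|x|\asymp|w|$ and $F(w)-F(x)=O(|z||x|^{k-1})$. ∎

Fix a ball $\mathcal B$ around $0$, so small that the following hold on $2\mathcal B\subset\mathcal U$:

- the coordinates are defined, and $|(x,z)|\asymp|\theta|$;
- $\langle z,Dz\,\nabla f\rangle\ge\mu|z|^2$ for some $\mu>0$;
- $Dx$ is within $\sigma/(2M)$ of the projection $\theta\mapsto w$ in operator norm;
- if the point is regular, $\langle\nabla H(x),F(x)\rangle\ge c|x|^{2k-2}$.

For $n$ large and $\theta_n\in\mathcal B$, we have $\theta_{n+1}\in2\mathcal B$. Taylor's formula gives

$$x_{n+1}=x_n-\eta_nF(x_n)+\eta_n(\zeta_{n+1}+e_{n+1}),\tag{1}$$

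$$|e_{n+1}|\le C\big(|z_n|^2+|z_n||x_n|^{k-1}+\eta_n\big).\tag{2}$$

Here $\zeta_{n+1}=-Dx(\theta_n)\xi_{n+1}$ is bounded and conditionally centered, with conditional covariance at least $\sigma^2I/4$.

**Lemma 7.** *Let $N$ be large, let $\theta_N\in\mathcal B$, and let $T$ be the next exit time from $\mathcal B$. Let $\omega_n>0$ be deterministic, with $\omega_n\le(1+\mu\eta_n/2)\,\omega_{n+1}$ for $n\ge N$. For every integer $q\ge1$,*

$$\mathbb P_N\big(|z_n|>\omega_n\text{ for some }N\le n\le T\big)\le\Big(\frac{|z_N|}{\omega_N}\Big)^{2q}+C_q\sum_{n\ge N}\frac{\eta_n^{q+1}}{\omega_n^{2q}}.$$

*Proof.* Before $T$, the increments of $z_n$ are $O(\eta_n)$ and have conditional mean $-\eta_nDz\,\nabla f+O(\eta_n^2)$. By Taylor's formula and Young's inequality,

$$\begin{aligned}\mathbb E_n|z_{n+1}|^{2q}&\le(1-2q\mu\eta_n)|z_n|^{2q}+C_q\eta_n^2(|z_n|+\eta_n)^{2q-2}\\&\le e^{-q\mu\eta_n}|z_n|^{2q}+C_q\eta_n^{q+1}.\end{aligned}$$

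Since $(\omega_n/\omega_{n+1})^{2q}\le e^{q\mu\eta_n}$, we can apply (M) to $(|z_n|/\omega_n)^{2q}$. ∎

## B Regular Points

In this section, the critical point is regular. Fix $0<\delta<1/k$. We call a time $n$ **tame** if

$$\theta_n\in\mathcal B\qquad\text{and}\qquad|z_n|\le\eta_n^{(1-\delta)/2}.$$

At a tame time, (2) becomes

$$|e_{n+1}|\le C\big(\eta_n^{1-\delta}+\eta_n^{(1-\delta)/2}|x_n|^{k-1}\big).\tag{3}$$

### B.1 Far from the Critical Point

**Lemma 8.** *For every $C_0$, there are $R,c>0$ such that the following holds for large $n$. Let $V=H+W$, where $\nabla W(0)=0$ and $\|\nabla^2W\|\le C_0$. Let $b,b'$ satisfy $\eta_n^{1/k}\le b\le1$ and $1\le b/b'\le1+C_0a$, where $a=\eta_nb^{k-2}$. If $n$ is tame and $|x_n|\ge Rb$, then*

$$\mathbb E_nV(x_{n+1}/b')-V(x_n/b)\le-c\,a\,|x_n/b|^{2k-2}.$$

*Proof.* Let $X=x_n/b$, assume $|X|\ge1$, and write

$$\Delta=\frac{x_{n+1}}{b'}-X=\frac{x_{n+1}-x_n}{b'}+\Big(\frac b{b'}-1\Big)X.$$

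Since $x_n$ is bounded and $\eta_n\le b^k$, we have $|\Delta|\le C\eta_n/b\le C\sqrt a$. Since $|x_n|\ge\eta_n^{1/k}$ and $\delta<1/k$, (3) gives $|e_{n+1}|=o(1)\,|x_n|^{k-1}$. By (1) and the choice of $\mathcal B$,

$$|\mathbb E_n\Delta|\le Ca|X|^{k-1},\qquad\langle\nabla H(X),\mathbb E_n\Delta\rangle\le-ca|X|^{2k-2}+Ca|X|^k.$$

The term $\langle\nabla W(X),\mathbb E_n\Delta\rangle$ is at most $Ca|X|^k$. The second-order Taylor remainder is at most $Ca|X|^{k-2}$. As $2k-2>k$, the negative term dominates for large $|X|$. ∎

**Lemma 9.** *There is $R_1>0$ with the following property. Let $T_N$ be the first time $n\ge N$ which is not tame or at which $H(x_n)\le-R_1\eta_n$. Almost surely on $\{\theta_n\to0\}$, we have $T_N=\infty$ for all large $N$.*

*Proof.* Apply Lemma 7 with $\omega_n=K\eta_n^{1/2-\delta/4}$. The ratio condition holds for large $n$ because $\gamma<1$, and the series converges for large $q$. Letting $K\to\infty$, we find that $|z_n|=O(\eta_n^{1/2-\delta/4})$ almost surely on $\{\theta_n\to0\}$. On this event, all large times are therefore tame.

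Let $Y_j=-H(x_j)$. Suppose that $j$ is large and tame, and that $Y_j\ge R_1\eta_j/2$. For $R_1$ large, Lemma 8 applies with $W=0$ and $b=b'=\eta_j^{1/k}$. The increment $\Delta=Y_{j+1}-Y_j$ then satisfies

$$\mathbb E_j\Delta\ge c\eta_j|x_j|^{2k-2},\qquad|\Delta|\le C\eta_j|x_j|^{k-1}\le Y_j/2.$$

After enlarging $R_1$, it follows that

$$\mathbb E_j\frac1{Y_{j+1}}-\frac1{Y_j}\le-\frac{\mathbb E_j\Delta}{Y_j^2}+\frac{2\,\mathbb E_j\Delta^2}{Y_j^3}\le\frac{\eta_j|x_j|^{2k-2}}{Y_j^2}\Big(-c+\frac C{R_1}\Big)\le0.$$

Let $G$ be the event that $\theta_n\to0$ and all times from $N$ on are tame. Suppose that $Y_n\ge R_1\eta_n$ at a tame time $n\ge N$. Apply (M) to $Y_n/(2Y_j)$, stopped when $Y_j<Y_n/2$ or tameness fails. On $G$ we have $Y_j\to0$, so $\mathbb P_n(G)\le\frac12$. By (L), almost surely on $G$ there are only finitely many such $n$. Taking the union over $N$ proves the claim. ∎

One step changes $H(x_n)$ by $O(\eta_n)$. Hence, on $\{T_N>N\}$,

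$$H(x_n)\ge-C\eta_n\qquad\text{for }N\le n\le T_N.\tag{4}$$

### B.2 At the Scale of the Noise

**Lemma 10.** *Let $a_n>0$ be deterministic, with $a_n\to0$ and $\sum a_n=\infty$. Let $X_n\in\mathbb R^m$ be adapted and let $T$ be a stopping time. Suppose that, for every $R$ and for large $n<T$ with $|X_n|\le R$,*

$$X_{n+1}-X_n=\sqrt{a_n}\,\hat\zeta_{n+1}+O_R(a_n),$$

*where $\hat\zeta_{n+1}$ is bounded and conditionally centered, with conditional covariance at least $cI$. Then, for every $R$ and every open ball $B$, there is $p>0$ such that for large $n$, on $\{n<T,\ |X_n|\le R\}$,*

$$\mathbb P_n\big(T<\infty,\text{ or }X_j\in B\text{ for some }n\le j<T\big)\ge p.$$

*Both $p$ and the threshold on $n$ depend only on $R$, $B$, $(a_n)$ and the constants in the hypothesis.*

*Proof.* Write $B=B(X_*,\epsilon)$, and enlarge $R$ so that $|X_*|+\epsilon\le R$. Let $\Psi(X)=e^{-L|X-X_*|^2}$. On the annulus $\epsilon\le|X_j-X_*|\le3R$, Taylor's formula gives

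$$\mathbb E_j\Psi(X_{j+1})-\Psi(X_j)\ge a_j\Psi(X_j)\,(c\epsilon^2L^2-CL)-C_La_j^{3/2},$$

where $C$ does not depend on $L$. Choosing first $L$ and then $j$ large, the right side is at least $c'a_j$.

Let $S$ be the first $j\ge n$ at which $j=T$ or $X_j$ is outside the annulus. Since $\Psi$ is bounded and $\sum a_j=\infty$, the time $S$ is almost surely finite. Optional stopping gives

$$e^{-4LR^2}\le\mathbb E_n\Psi(X_S)\le\mathbb P_n(S=T\text{ or }X_S\in B)+e^{-9LR^2}.\qquad∎$$

### B.3 Proof of Theorem 1

By Lemma 9, it suffices to show that $T=T_N$ is almost surely finite for each large $N$. Set

$$b_n=\eta_n^{1/k},\qquad X_n=x_n/b_n,\qquad a_n=\eta_n^{2-2/k}.$$

The condition $\gamma\le\gamma_k$ says that $a_n\ge c/n$. Thus $\sum a_n=\infty$ and $b_n/b_{n+1}=1+O(a_n)$.

Let $R\ge1$ be given by Lemma 8 with $W=0$. Fix a large $n<T$, and let $S$ be the first $j\ge n$ with $j=T$ or $|X_j|\le R$. The process

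$$H(X_{j\wedge S})+c\sum_{n\le i<j\wedge S}a_i$$

is a supermartingale, and its first term is bounded below by (4). Hence $S<\infty$ almost surely.

By (1) and (3), $X_n$ satisfies the hypothesis of Lemma 10 with $\hat\zeta_{n+1}=(b_n/b_{n+1})\zeta_{n+1}$. Since the point is a regular saddle, there is a ball $B$ on which $H<-R_1$. The process $X_n$ cannot be in $B$ before time $T$. Applying Lemma 10 at time $S$ when $S<T$, we obtain $\mathbb P_n(T=\infty)\le1-p$ for all large $n$. By (L), $\mathbb P(T=\infty)=0$. ∎

## C Proofs for the Drift-Dominated Regime

Let $\gamma_k<\gamma<1$, and set

$$\kappa=\frac{1-\gamma}{k-2},\qquad\nu=\gamma-\frac12-\kappa>0,\qquad\beta_n=\frac{\sqrt n\,\eta_n}{\ell_n}.$$

Then

$$\ell_n\asymp n^{-\kappa},\qquad\beta_n\asymp n^{-\nu},\qquad\eta_n/\ell_n^k\asymp n^{-2\nu}.\tag{5}$$

Consider scales $0<\lambda_n\le1$ with $\lambda_{n+1}^{2-k}=\lambda_n^{2-k}+\eta_n$. Put $\alpha_n=\eta_n\lambda_n^{k-2}$ and $y_n=x_n/\lambda_n$. We have $\lambda_n/\lambda_{n+1}=(1+\alpha_n)^{1/(k-2)}$. For $\theta_n\in\mathcal B$ and $|y_n|\le R$, equation (1) therefore becomes

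$$y_{n+1}=y_n-\alpha_n\nabla\Phi(y_n)+\frac{\eta_n}{\lambda_{n+1}}(\zeta_{n+1}+e_{n+1})+O_R(\alpha_n\lambda_n+\eta_n^2).\tag{6}$$

On the ray through $\rho\in\mathbb S$ with $h(\rho)>0$, the function $\Phi$ is minimal at radius

$$r(\rho)=\big(k(k-2)h(\rho)\big)^{-1/(k-2)}.$$

Its value there is $-r(\rho)^2/(2k)$, which is negative and strictly increasing in $h(\rho)$.

The critical points of $\Phi$ are $0$ and the points $r(\rho)\rho$ with $\rho$ incoming. At $0$, the Hessian is $-I/(k-2)$. At $r(\rho)\rho$, it is

$$r(\rho)^{k-2}\big(\nabla^2H(\rho)-kh(\rho)I\big),$$

whose restriction to $\rho^\perp$ is a positive multiple of the spherical Hessian of $h$.

### C.1 Proof of Theorem 2

Let $\mathcal K$ be the closed cone over $\overline U$. By the computation above, $\Phi$ is coercive on $\mathcal K$ and $\min_{\mathcal K}\Phi<\min_{\partial\mathcal K}\Phi$. A polynomial has finitely many critical values, so we can choose an interval $[c_1,c_2]$ of regular values strictly between these two minima.

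Let $\chi_0$ be smooth and nondecreasing, equal to $0$ below $c_1$ and to $1$ above $c_2$. Set $\chi=\chi_0\circ\Phi$ on $\mathcal K$ and $\chi=1$ elsewhere. Then $\chi$ is smooth, the set $\{\chi<1\}$ is bounded, and

$$\langle\nabla\chi,\nabla\Phi\rangle\ge c|\nabla\chi|.$$

Fix $\varepsilon\in(0,1)$ and a small $r>0$. Define the nonempty open set

$$O=\big\{\theta:\ x/r\in\mathcal K,\ \ \Phi(x/r)<c_1,\ \ |z|<\varepsilon r^{k/2}/2\big\}.$$

Suppose that $\theta_N\in O$, and take $\lambda_N=r$. Let $T$ be the first $n\ge N$ with $\chi(y_n)=1$ or $|z_n|>\lambda_n^{k/2}$.

Before $T$, the variable $y_n$ is bounded. Hence $\theta_n\in\mathcal B$ if $r$ is small, and $|e_{n+1}|\le C(\lambda_n^k+\eta_n)$ by (2). With constants independent of $r$, (6) gives

$$\mathbb E_n\chi(y_{n+1})-\chi(y_n)\le-\alpha_n(c-Cr)\,|\nabla\chi(y_n)|+C\frac{\eta_n^2}{\lambda_n^2}\le C\frac{\eta_n^2}{\lambda_n^2}.$$

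For small $r$, the sequence $\omega_n=\lambda_n^{k/2}$ satisfies the ratio condition of Lemma 7. That lemma and (M) give

$$\mathbb P_N(T<\infty)\le\frac\varepsilon2+C_q\sum_{n\ge N}\Big(\frac{\eta_n^2}{\lambda_n^2}+\frac{\eta_n^{q+1}}{\lambda_n^{kq}}\Big).$$

We have $1/\lambda_n\le1/r+1/\ell_n$. By (5), for $q$ large the sum tends to $0$ as $N\to\infty$. On $\{T=\infty\}$, we have $|\theta_n|\le C\lambda_n\to0$. ∎

### C.2 Proof of Theorem 3

Take $\lambda_n=\ell_n$, so that $\alpha_n\asymp1/n$. Choose $\delta<1/k$ with $\gamma(1-\delta)>\frac12$ and $\gamma\delta<k\kappa$. Since $\sqrt{n\eta_n}\,\ell_n^{k-1}\asymp\ell_n^{k/2}$, the bound (3) gives, at tame times with $|y_n|\le R$,

$$|e_{n+1}|=O_R(n^{-1/2}),\qquad\text{so that}\qquad\frac{\eta_n|e_{n+1}|}{\ell_{n+1}}=O_R(\beta_n/n).\tag{7}$$

By Lemma 9, it suffices to work on $\{T=\infty\}$, where $T=T_N$ and $N$ is large.

**Step 1: $y_n$ is bounded.** Fix a smooth function $W_1$ which equals $-|y|^2/(2(k-2))$ for $|y|\le1$ and $|y|^2$ for $|y|\ge2$. The Hessians of the functions $W_L(y)=L^2W_1(y/L)$ are bounded uniformly in $L$. Let $R$ be the corresponding radius in Lemma 8, and set $V=H+W_{R+1}$.

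Let $n<T$ be large. If $|y_n|\ge R$, then $\mathbb E_nV(y_{n+1})\le V(y_n)$ by Lemma 8. If $|y_n|\le R$, we use that $V=\Phi$ on the ball of radius $R+1$. Equations (6) and (7) give

$$\mathbb E_nV(y_{n+1})-V(y_n)\le C\big(\ell_n/n+\eta_n^2+\beta_n/n\big),$$

which is summable. By (4) and (5), $V(y_n)\ge|y_n|^2-C$ up to time $T$. By (M), $y_n$ is almost surely bounded on $\{T=\infty\}$.

**Step 2: $y_n$ converges.** In this step, constants may depend on the trajectory. Write

$$y_{n+1}=y_n-\alpha_n\nabla\Phi(y_n)+u_n,$$

and fix $0<s<\min(\kappa,\nu)$. The martingale $\sum_{N\le n<T}n^s\eta_n\zeta_{n+1}/\ell_{n+1}$ is bounded in $L^2$, so it converges almost surely. Summation by parts, together with (6) and (7), gives $\sum_{j\ge n}u_j=O(n^{-s})$. Thus $\tilde y_n=y_n+\sum_{j\ge n}u_j$ satisfies

$$\tilde y_{n+1}=\tilde y_n-\alpha_n\big(\nabla\Phi(\tilde y_n)+O(n^{-s})\big).$$

Put $G_n=|\nabla\Phi(\tilde y_n)|+n^{-s}$ and $E_n=\Phi(\tilde y_n)+C'n^{-2s}$. Since $n^{-2s}-(n+1)^{-2s}\asymp\alpha_nn^{-2s}$, for large $C'$ and $n$ we have

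$$E_n-E_{n+1}\ge c\,\alpha_nG_n^2.$$

So $E_n$ decreases to a limit $E$.

The Łojasiewicz inequality (Łojasiewicz, 1965) states that, on a compact set, $|\Phi-E|^\vartheta\le C|\nabla\Phi|$ wherever $|\Phi-E|$ is small, for some $\vartheta\in[\frac12,1)$. Hence $(E_n-E)^\vartheta\le CG_n$. By concavity,

$$(E_n-E)^{1-\vartheta}-(E_{n+1}-E)^{1-\vartheta}\ge c\,\alpha_nG_n.$$

Therefore $\sum\alpha_nG_n<\infty$. The sequence $\tilde y_n$ has finite length, so $y_n$ converges. Since $\sum\alpha_n=\infty$, its limit is a critical point of $\Phi$.

**Step 3: the limit has no negative curvature.** Fix a critical point $y_*$ at which $Q=\nabla^2\Phi(y_*)$ has a negative eigenvalue. Let $-\mu_*$ be its negative eigenvalue closest to $0$, and let $\Pi$ be the orthogonal projection onto the sum of its negative eigenspaces.

Modify $T$ so that it also stops when $|y_n-y_*|>\epsilon$. We show that $T<\infty$ almost surely, for a small $\epsilon>0$ which does not depend on $N$.

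Condition on the iterates up to a large time $n<T$, and draw two independent continuations from the conditional law. We mark the second with primes and work in their joint filtration. Put $\tau=T\wedge T'$ and $D_j=y_j-y'_j$, so that $D_n=0$. By (1) and the estimate on $DF$ in Lemma 6, for $n\le j<\tau$,

$$D_{j+1}=(I-\alpha_jQ_j)D_j+\pi_{j+1},\qquad\pi_{j+1}=\frac{\eta_j}{\ell_{j+1}}\big(\zeta_{j+1}-\zeta'_{j+1}+e_{j+1}-e'_{j+1}\big).$$

Here $\|Q_j-Q\|\le C\epsilon+o(1)\le\mu_*/8$, for $\epsilon$ small and $n$ large.

For a starting time $i$, let $S_j=\pi_{i+1}+\dots+\pi_j$. By (5), $\sum_{j\ge i}\beta_j^2/j\le C\beta_i^2$ and $\sum_{j\ge i}\beta_j/j\le C\beta_i$. Doob's inequality and (7) then give a constant $K$ such that, with conditional probability at least $\frac12$,

$$\sup_{i\le j\le\tau}|S_j|\le K\beta_i.\tag{8}$$

Define

$$\Lambda(D)=|\Pi D|-|(I-\Pi)D|,\qquad L=8K(\|Q\|+\mu_*)/\mu_*.$$

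By (7), the process $D_j/\beta_j$ satisfies the hypothesis of Lemma 10 with $a_j=1/j$, and it starts at $0$. Choose the ball $B$ inside $\{\Lambda>L\}$. With probability at least $p$, either $\tau<\infty$ or there is a first time $i<\tau$ with $\Lambda(D_i)>L\beta_i$. The constant $p$ depends neither on $n$ nor on the past.

Suppose that such a time $i$ occurs and that (8) holds. The sequence $\tilde D_j=D_j-S_j$ obeys

$$\tilde D_{j+1}=(I-\alpha_jQ_j)\tilde D_j-\alpha_jQ_jS_j.$$

If $\Lambda(\tilde D_j)\ge L\beta_i$, then $|\tilde D_j|\le2|\Pi\tilde D_j|$. Since $\Lambda$ is $2$-Lipschitz,

$$\begin{aligned}\Lambda(\tilde D_{j+1})&\ge\Lambda(\tilde D_j)+\alpha_j\Big(\mu_*|\Pi\tilde D_j|-\frac{\mu_*}4|\tilde D_j|-2\|Q_j\|K\beta_i\Big)\\&\ge\Big(1+\frac{\mu_*\alpha_j}4\Big)\Lambda(\tilde D_j).\end{aligned}$$

By induction, this holds for all $i\le j<\tau$. As $\sum\alpha_j=\infty$ and $|D_j|\le2\epsilon$ before $\tau$, it forces $\tau<\infty$.

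We have shown that $\mathbb P_n(T=\infty)^2\le1-p/2$ for all large $n$. By (L), $T<\infty$ almost surely.

**Conclusion.** Countably many of the balls $B(y_*,\epsilon)$ cover the critical points of $\Phi$ with negative curvature. Almost surely on $\{\theta_n\to0\}$, the limit of $y_n$ therefore has a positive semidefinite Hessian. It is thus of the form $r(\rho)\rho$, with $\rho$ as in the statement. Finally, $|z_n|\le\eta_n^{(1-\delta)/2}=o(\ell_n)$ and $\theta=(x,z)+O(|\theta|^2)$. Hence $\theta_n/\ell_n\to(r(\rho)\rho,0)$. ∎

## D Proof of Theorem 5

In this section, write $u=\theta'^{\,2}$ and $v=|\theta''|^2$. Along the gradient flow of $f_b$,

$$\dot u=-2uv+2u^4,\qquad\dot v=-2uv-2bv^2.$$

**(1)** Let $V=(u-v)^2+v^2$. This quartic form satisfies $\frac15|\theta|^4\le V\le2|\theta|^4$. Direct computation, using $b\le1$ and $\theta''\in\mathbb R^4$, gives

$$-\langle\nabla V,\nabla f_b\rangle=4u^4(u-v)-4(1-b)uv^2-8bv^3\le4|\theta|^{10}-8bv^3,$$

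$$\operatorname{tr}\nabla^2V=-4u+44v=-4|\theta|^2+48v.$$

Suppose that $n$ is large and $|\theta_n|^8\le\sigma^2\eta_n/8$. The noise is bounded, centered and isotropic, so Taylor's formula yields

$$\begin{aligned}\mathbb E_nV(\theta_{n+1})-V(\theta_n)&\le4\eta_n|\theta_n|^{10}-2\sigma^2\eta_n^2|\theta_n|^2+\big(24\sigma^2\eta_n^2v_n-8b\eta_nv_n^3\big)+C\eta_n^3\\&\le-\sigma^2\eta_n^2|\theta_n|^2+C\eta_n^{5/2}.\end{aligned}$$

In the second line, we maximized the bracket over $v_n\ge0$.

Let $s=\max(\gamma/8,\ \gamma-\frac12)$ and $R_n=c_0n^{-s}$. Choose $c_0$ so small that

$$R_n^8\le\sigma^2\eta_n/8\qquad\text{and}\qquad8sR_n^2/n\le\sigma^2\eta_n^2.$$

Set $Z_n=5V(\theta_n)/R_n^4$. Since $1-R_{n+1}^4/R_n^4\le4s/n$, as long as $|\theta_n|\le R_n$ we have

$$\mathbb E_nZ_{n+1}-Z_n\le\frac5{R_{n+1}^4}\Big(-\sigma^2\eta_n^2|\theta_n|^2+\frac{8s}n|\theta_n|^4+C\eta_n^{5/2}\Big)\le Cn^{4s-5\gamma/2}.$$

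The exponent equals $\max(-2\gamma,\ \frac32\gamma-2)$, which is smaller than $-1$ for $\frac12<\gamma<\frac23$. Moreover, $|\theta_n|>R_n$ implies $Z_n>1$. By (M), on $\{|\theta_N|\le R_N\}$,

$$\mathbb P_N\big(|\theta_n|>R_n\text{ for some }n\ge N\big)\le10\,\frac{|\theta_N|^4}{R_N^4}+o(1)\qquad\text{as }N\to\infty.$$

Since $R_n\to0$, the open ball of radius $(\varepsilon/20)^{1/4}R_N$ can serve as $O_N$ for any $\varepsilon\in(0,1)$.

**(2)** For $b=1$ and $u>0$,

$$\frac d{dt}\Big(\log u-\frac vu\Big)=2u^3+2u^2v\ge0.$$

Hence $u(t)\ge u(0)e^{-v(0)/u(0)}>0$ for as long as the flow exists.

**(3)** On the unit sphere, $h=\frac12u(1-u)+\frac b4(1-u)^2$. At $u=0$, this function of $u$ has value $b/4>0$ and derivative $(1-b)/2>0$. The set $U=\{u<u_0\}$ thus gives an attracting cone for small $u_0$. Theorem 2 applies, since $\gamma_4=\frac23$. ∎
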